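\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\la}{\lambda}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Denoising and Homotopy Recovery of Polynomial Classes\\ with a Single Dictionary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

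\begin{document}
\maketitle

\begin{abstract}
We prove that $\ell^1$ coding in a single dictionary can denoise curved classes without first linearizing them. Consider $M$ classes in $\R^d$, each the image of a $k$-dimensional log-concave random vector by a polynomial map of degree $q$. One dictionary, adapted to these distributions, reduces the mean energy of a Gaussian white noise from $\sigma^2 d$ to $O(\sigma^2(\log M+k\log(2kq)))$, at every noise level $\sigma$. This bound does not depend on $d$, on the polynomial coefficients, or on any curvature or coherence parameter. A typical signal is exactly recovered from $O(\log M+k\log(2kq))$ Gaussian measurements, by homotopy iterations which converge exponentially. For $q$ large compared with $k$, we give classes on which every convex penalty has a denoising error at least of order $\sigma^2k\log q$ at small noise, while a non-convex estimator has error $O(\sigma^2k)$. Our dictionary is unnormalized and in general infinite, and we give no efficient algorithm to compute with it. Applications include large image deformations and low rank tensors.
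\end{abstract}

\section{Introduction}

A representation for classification should contract each class without bringing different classes together. \citet{zarka} showed that one $\ell^1$ coding step can do much of this work. On ImageNet, replacing scattering coefficients by their sparse approximation in a single learned dictionary raises the Top 5 accuracy from $65.3\%$ to $79.3\%$. Their explanation has two stages. The scattering transform \citep{bruna} flattens small deformations, so that classes resemble unions of linear spaces. The sparse approximation then projects on these spaces and discards the rest as noise. However, their theorem requires $s\mu<1/2$, for a sparsity $s$ and a coherence $\mu$, whereas their dictionary has $s\mu\approx60$. Moreover, there is no reason for classes to be flat when deformations are large. One would like to know which classes a single dictionary can denoise, when we are free to choose the dictionary.

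Curvature is a real obstacle. A sparse approximation is the proximal operator of a norm, so it is nonexpansive, and the projection on a non-convex closed set never is. This paper shows that for polynomial classes the obstacle costs only a logarithmic factor, however ill-conditioned the classes are.

Guarantees for convex regularization have mostly been proved one model at a time. Atomic norms \citep{crpw} are nearly optimal for sparse vectors and low rank matrices, and they recover translated spikes under a separation condition \citep{cfg}. Natural penalties fail on other models. Reweighting the columns of a coherent matrix does not give the fast denoising rate \citep{zwj}, and sums of standard norms need far too many measurements for matrices with several structures and for tensors \citep{ojfeh,mu}. Adding atoms gives slow rates for arbitrary matrices \citep{kelner}, and an atomic norm gives approximate completion of bounded rank tensors from nearly optimally many entries \citep{gpy}. The choice of a best regularizer for a model or a distribution is studied by \citet{tgv} and \citet{leong}. For general curved models, the guarantees known to us rely on non-convex decoding. They involve the reach of a manifold \citep{bw} or the Lipschitz constant of a generator \citep{bora}, or they concern algebraic identifiability \citep{breiding}. To our knowledge, no convex penalty was known to reach a nearly optimal rate on arbitrary polynomial models.

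The paper makes three contributions:
\begin{itemize}
\item For any countable family of polynomial images of log-concave distributions, there is one dictionary norm which removes Gaussian noise from typical signals of all classes, at all noise levels. The error is governed by the latent dimension, up to a logarithmic factor, and by the logarithm of the class weight (Theorem~\ref{main}).
\item With this norm, homotopy iterations recover a typical signal from a comparable number of Gaussian measurements. The error bound is halved at each iteration, with no incoherence condition (Theorem~\ref{homotopy}).
\item At large degrees, the logarithmic factor in the denoising bound cannot be avoided by any convex penalty, even on classes where a non-convex estimator avoids it (Theorem~\ref{lower}).
\end{itemize}
The first result is an existence theorem. Its dictionary depends on the class distributions and is usually infinite.

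Section~\ref{classes} defines polynomial classes. Section~\ref{dict} gives the dictionary and the convergence of homotopy iterations. Section~\ref{appli} treats images and tensors, and states the lower bound.

\section{Polynomial Classes}
\label{classes}

We model the variability of a class by a few random parameters, such as amplitudes, positions or deformation coefficients. The notation $\|\cdot\|$ refers to the Euclidean norm unless we say otherwise, $g$ is a standard Gaussian vector independent of the classes, and $C$ is an absolute constant whose value may change.

\begin{definition}
A polynomial class of dimension $k\ge1$ and degree $q\ge1$ is a random vector $X=F(\theta)$, where $\theta$ has a log-concave density on $\R^k$ and $F:\R^k\to\R^d$ is a polynomial map of total degree at most $q$.
\end{definition}

Gaussian distributions and uniform distributions on convex bodies are log-concave. Nothing is assumed on the coefficients of $F$, nor on the rank of its Jacobian. A class may cross itself, have cusps, or be an arbitrarily thin tube around a curved set. Different classes may intersect at arbitrarily small angles. Unions of linear spaces correspond to $q=1$.

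Interpolations and ReLUs produce maps which are only piecewise polynomial.

\begin{definition}
A map on $[-1,1]^k$ is piecewise polynomial of depth $H\ge1$, width $W\ge1$ and degree $q$ if it is evaluated as follows. In each of $H$ rounds, one computes the signs of at most $W$ polynomials, which are chosen according to the signs found in previous rounds. The output is a polynomial map chosen according to all signs. All these polynomials have degree at most $q$.
\end{definition}

Applying a layer of $W$ ReLUs to such a map adds one round and does not change the degree.

\section{A Single Dictionary for Denoising and Recovery}
\label{dict}

We first recall how the error of a sparse approximation is controlled by an effective dimension. Section~\ref{mainsec} bounds this dimension on polynomial classes, and Section~\ref{homsec} derives the convergence of homotopy iterations.

\subsection{Sparse Coding and Effective Dimension}

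\paragraph{Dictionary norms}
The positive $\ell^1$ code of $\beta$ in a dictionary $D$ with atoms $D_j$ is
\begin{equation}
\label{code}
\alpha^1\in\argmin_{\alpha\ge0}\ \frac12\|D\alpha-\beta\|^2+\la\|\alpha\|_1 .
\end{equation}
We do not normalize the atoms, which amounts to giving each normalized atom its own threshold. We also allow them to form any compact symmetric set spanning $\R^d$, with codes of finite support. Then $R(x)=\min\{\|\alpha\|_1:\alpha\ge0,\ D\alpha=x\}$ is a norm, and the sparse approximation is
\[
D\alpha^1=\prox_\la(\beta)=\argmin_x\ \frac12\|x-\beta\|^2+\la R(x).
\]
Every norm is obtained in this way, by taking its unit sphere as a dictionary. Choosing a dictionary thus means choosing a norm. Our results concern the approximation $D\alpha^1$, and not the support of $\alpha^1$.

\paragraph{Effective dimension}
For a convex function $R$ with subdifferential $\partial R$, let
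\[
\Delta_R(x)=\E_g\,\dist^2\big(g,\partial R(x)\big).
\]
This quantity is standard in convex recovery \citep{almt,oh}. If $u\in\partial R(x)$ then $\prox_\sigma(x+\sigma u)=x$. Since $\prox_\sigma$ is nonexpansive,
\begin{equation}
\label{denoise}
\E_g\|\prox_\sigma(x+\sigma g)-x\|^2\le\sigma^2\Delta_R(x)\quad\mbox{for all }\sigma>0 .
\end{equation}
\citet{oh} proved that the left side divided by $\sigma^2$ converges to $\Delta_R(x)$ when $\sigma\to0$. The sparse approximation thus shrinks a cloud of radius $\sigma\sqrt d$ around $x$ to a root mean square radius at most $\sigma\sqrt{\Delta_R(x)}$. It preserves distances between clean signals up to errors of this size. If $R$ is a norm then $\Delta_R(cx)=\Delta_R(x)$ for all $c\ne0$, so amplitudes play no role.

\subsection{Effective Dimension of Polynomial Classes}
\label{mainsec}

The following theorem is our main result. For $M$ classes one may take $\pi_m=1/M$.

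\begin{theorem}
\label{main}
Let $X_m$ be a finite or countable family of polynomial classes in $\R^d$, of dimensions $k_m$ and degrees $q_m$. Let $\pi_m>0$ satisfy $\sum_m\pi_m\le1$. There exists a norm $R$ on $\R^d$ such that, for every $m$ and $t\ge0$, with probability at least $1-e^{-t}$,
\begin{equation}
\label{mainbound}
\Delta_R(X_m)\le4\log(1/\pi_m)+C\,k_m\big(\log(2k_mq_m)+t\big).
\end{equation}
In particular $\E\,\Delta_R(X_m)\le4\log(1/\pi_m)+C\,k_m\log(2k_mq_m)$.
\end{theorem}

The proof is in Appendix~\ref{proofmain}. We outline its two main steps.

\paragraph{Transport to the noise}
Rescale the data so that the noise has variance one, and let $A$ be the optimal transport map from the noisy data to the standard Gaussian. We regard $A(\beta)$ as an estimate of the noise. This differs from the transport denoisers of \citet{gts} and \citet{liang}, whose target is the clean distribution. The computation which proves Talagrand's transport inequality \citep{talagrand,cordero} gives an exact formula for the error at $x$. It is twice a relative entropy, minus a nonnegative remainder which depends on the Jacobian of $A$. The relative entropy grows like $k\log(1/\sigma)$ when the noise level $\sigma$ decreases. If the remainder is dropped, the bound diverges and says nothing on $\Delta_R$.

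\paragraph{Cancellation along the class}
We show that the remainder cancels this divergence, because $A$ must vary slowly in the directions tangent to a class. This follows from an integration by parts against a field of tangent frames. The difficulty is that the singular values of the Jacobian of $F$ may lie at unrelated scales, with singular vectors which rotate. Lemma~\ref{frame} builds a frame whose divergence is bounded independently of the coefficients of $F$. This uniformity is also what produces a norm: we can add an amplitude variable whose range tends to infinity without changing the bound.

Theorem~\ref{main} controls typical points of each class. We do not prove the same bound at every point of the image of $F_m$. The proof also gives no efficient way to evaluate $R$. When the signal to noise ratio is bounded, one can use a finite dictionary, but our bound on its size is exponential in the latent dimension.

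\begin{proposition}
\label{finite}
In Theorem~\ref{main}, suppose that there are finitely many classes and that each latent vector is uniform on a convex body. Let $B\ge2$ and $0<\eta<1$. There is a matrix $D$ with at most $\sum_m(k_mq_mB/\eta)^{Ck_m}$ columns such that, for each $m$, the following holds for $x=X_m$ with probability at least $1-\eta$. For all positive $\sigma\ge\|x\|/B$, the code (\ref{code}) of $\beta=x+\sigma g$ with $\la=\sigma$ satisfies
\[
\E_g\|D\alpha^1-x\|^2\le11\,\sigma^2\big(\Delta_R(x)+1\big).
\]
\end{proposition}

The columns are rescaled points of the classes. The proof is in Appendix~\ref{prooffinite}.

\subsection{Homotopy Recovery}
\label{homsec}

We now observe $\beta=Lx+w$, where $L$ reduces the dimension from $d$ to $p$ and $w$ is an arbitrary error. Homotopy algorithms use geometrically decreasing thresholds \citep{xiao,jiao,zarka}. Starting from $x_0=0$, let
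\begin{equation}
\label{iter}
x_n=\prox_{\la_n}\big(x_{n-1}+L^t(\beta-Lx_{n-1})\big)\quad\mbox{with}\quad\la_n=\la_{\max}\,2^{-n}.
\end{equation}
Each iteration computes a full sparse approximation, whereas a layer of \citet{zarka} applies one ReLU. The next theorem has the form of their convergence theorem, with the effective dimension in place of the coherence.

\begin{theorem}
\label{homotopy}
Let $R$ be a norm and let $x$ satisfy $\Delta_R(x)\le r^2$ with $r\ge1$. Let $L$ have $p\ge Cr^2$ rows and independent ${\cal N}(0,1/p)$ entries. With probability at least $1-2e^{-r^2}$, for all $w$ and all positive $\la_{\max}\ge\|x\|/(2r)$, the iterations (\ref{iter}) satisfy
\[
\|x_n-x\|\le2r\,\la_{\max}\,2^{-n}\quad\mbox{as long as}\quad\la_n\ge8\|w\|/r .
\]
On the same event, $x$ is the unique minimizer of $R$ on $\{x':Lx'=Lx\}$.
\end{theorem}

The proof, in Appendix~\ref{proofhom}, is a Gaussian width argument of the kind used by \citet{ors}. The last statement is a standard consequence of a bound on $\Delta_R$ \citep{crpw}. Together, Theorems~\ref{main} and~\ref{homotopy} show that when $w=0$, a signal of class $m$ is exactly recovered with probability at least $1-\eta$ from
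\begin{equation}
\label{meas}
p\ge C\big(\log(1/\pi_m)+k_m\log(2k_mq_m/\eta)\big)
\end{equation}
measurements. The norm does not depend on $L$ or on the class of the signal.

\section{Image and Tensor Classes}
\label{appli}

We apply these results to deformed images and to tensors. Section~\ref{lowersec} then shows that translations alone can force the logarithm of the degree.

\subsection{Deformations, Scattering Coefficients and Tensors}

A piecewise polynomial class can be cut into countably many polynomial classes, whose weights have a small entropy. Appendix~\ref{proofcor} derives the following corollary.

\begin{corollary}
\label{piecewise}
Let $X_m=F_m(\theta)$ for $1\le m\le M$, where $\theta$ is uniform on $[-1,1]^k$ and each $F_m$ is piecewise polynomial of depth $H$, width $W$ and degree $q$. There exists a norm $R$ such that, for all $m$,
\[
\E\,\Delta_R(X_m)\le4\log M+C\,kH\log(2kqW).
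\]
\end{corollary}

\paragraph{Deformed templates}
Let $y_1,\dots,y_M$ be images of $n$ pixels, padded by zeros and extended by bilinear interpolation. For arbitrary displacement fields $\tau_1,\dots,\tau_k$, let $X_m$ have pixel values
\[
X_m(u)=y_m\Big(u-\sum_{i=1}^k\theta_i\,\tau_i(u)\Big).
\]
One round of $O(n^2)$ affine tests locates all displaced pixels in the grid, after which $X_m$ is quadratic in $\theta$. The mean effective dimension is thus $O(\log M+k\log(2kn))$. The deformations need not be small or regular, and the templates may be nearly identical.

An order two scattering transform computed with ReLUs, and having at most $W$ units per layer, adds two rounds. Its coefficients satisfy the same bound with $nW$ in place of $n$. Coefficients computed with a complex modulus are not piecewise polynomial and are not covered.

\paragraph{Low rank tensors}
A sum of $s$ rank one tensors in $(\R^n)^{\otimes h}$ is a polynomial of degree $h$ in $k=hsn$ variables. Suppose that the factors have any joint log-concave density, possibly with strong correlations. By (\ref{meas}), minimizing a suitable norm recovers the tensor exactly from $O(hsn\log(2hsn))$ Gaussian measurements, with probability $0.99$. This is the number of parameters, up to a logarithm. The square norm of \citet{mu} uses $O(sn^{\lceil h/2\rceil})$ measurements, but it can be computed in polynomial time.

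\subsection{A Lower Bound for Convex Penalties}
\label{lowersec}

Identify $\C$ with $\R^2$. The translates of a periodic signal with $J+1$ widely spaced frequencies have Fourier coefficients
\[
f(t)=\big(64^{-j}\,e^{i16^jt}\big)_{0\le j\le J}.
\]
Let $X=(f(t_1),\dots,f(t_k))$, where the $t_l$ are independent and uniform on $[0,2\pi]$.

\begin{theorem}
\label{lower}
Up to a positive scalar factor, $X$ is a mixture of $2^k$ polynomial classes of dimension $k$ and degree $q=2k\,16^J$. Every finite convex function $R$ satisfies
\[
\E\,\Delta_R(X)\ge\frac{k(J+1)}{4\pi}.
\]
On the other hand, there is a map $\Phi$ with $\E\|\Phi(X+\sigma g)-X\|^2\le3k\sigma^2$ for all $\sigma>0$.
\end{theorem}

The proof is in Appendix~\ref{prooflower}. On this example Theorem~\ref{main} gives $O(k(J+\log(2k)))$. The two bounds thus have the same order $k\log q$ when $J\ge\log(2k)$. For bounded $q$, we do not know whether the factor $\log k$ in Theorem~\ref{main} is necessary.

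\section{Conclusion}

For polynomial classes with log-concave parameters, one dictionary removes Gaussian noise at a rate given by the number of parameters, up to logarithmic terms. Neither flatness nor incoherence is needed. At large degrees, the logarithm of the degree is the worst case cost of using a convex penalty.

In this model, a linearizing transform is thus not required to make denoising possible. Its role may instead be to make the dictionary small enough to be learned. It remains to understand which classes admit small dictionaries, and whether one norm can reach the same bound at every point of a polynomial model.

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{main}}
\label{proofmain}

We call a convex body $\Omega\subset\R^k$ \emph{round} if it contains the unit ball and lies in the ball of radius $k$, both centered at $0$. By John's theorem, every convex body has a round affine image. In the lemmas below, $z$ is uniform on a round body $\Omega$. We write $\Lambda=2kq$, so that absolute constants can be absorbed in $\Lambda^C$. For a matrix $G$ we write $|G|=(G^tG)^{1/2}$.

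\paragraph{Derivatives of polynomials}
Let $P$ be a nonzero polynomial on $\R^k$, of degree at most $\delta\ge1$, with values in a finite dimensional normed space. Let $P^{(n)}$ be the list of its $k^n$ partial derivatives of order $n$, normed by the $\ell^2$ sum of their norms. Where $P\neq0$, define
\[
\kappa_P=\max_{1\le n\le\delta}\big(\|P^{(n)}\|/\|P\|\big)^{1/n}.
\]
This is a variant of the invariant $\gamma$ of \citet{smale}. Part (a) below is an elementary relative of a Gaussian estimate of \citet{kane}.

\begin{lemma}
\label{poly}
\begin{enumerate}
\item[(a)] $\Pr(\kappa_P(z)>t)\le4k^3\delta^5/t$ for all $t>0$.
\item[(b)] $\|P(z')-P(z)\|\le\big(e^{\kappa_P(z)\|z'-z\|}-1\big)\|P(z)\|$ whenever $P(z)\ne0$.
\item[(c)] If the norm is Euclidean and $P$ has no real zero, then $\min(1,1/\kappa_P)$ is $2$-Lipschitz.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Restrict $P$ to a line parallel to the $i$-th axis. Its values span a space of dimension at most $\delta+1$. In an Auerbach basis of this space, coordinates satisfy $\max_j|v_j|\le\|v\|\le(\delta+1)\max_j|v_j|$. If $\|\partial_iP\|>t\|P\|$ at a point, then some coordinate $P_j$ satisfies $|P_j'|>t|P_j|/(\delta+1)$ there. The point is thus within $\delta(\delta+1)/t$ of a complex root of $P_j$. There are at most $\delta(\delta+1)$ such roots, so these points have total length at most $8\delta^4/t$.

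Since $\Omega$ contains the unit ball, its surface area is at most $k\vol\Omega$. Its projection on a hyperplane has at most half this area. Hence
\[
\Pr(\|\partial_iP\|>t\|P\|)\le4k\delta^4/t .
\]
If $\kappa_P>t$ then $\|P^{(n+1)}\|>t\|P^{(n)}\|$ for some $0\le n<\delta$, and so $\|\partial_iP^{(n)}\|>t\|P^{(n)}\|/\sqrt k$ for some $i$. Applying the last bound to each $P^{(n)}$ and summing over $n$ and $i$ proves (a).

Part (b) follows from Taylor's formula and the Cauchy--Schwarz inequality.

For (c), the function is the minimum of $1$ and of the $\rho_n=(\|P\|/\|P^{(n)}\|)^{1/n}$, and it is locally Lipschitz. Where $\rho_n$ attains this minimum, we have $\rho_n=1/\kappa_P$ and $\|P^{(n+1)}\|\le\kappa_P^{n+1}\|P\|=\kappa_P\|P^{(n)}\|$. Therefore
\[
\|\nabla\rho_n\|\le\frac{\rho_n}{n}\Big(\frac{\|P^{(1)}\|}{\|P\|}+\frac{\|P^{(n+1)}\|}{\|P^{(n)}\|}\Big)\le2 .
\]
This bounds the gradient of the minimum almost everywhere. \hfill$\square$

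\paragraph{A tangent frame with bounded divergence}
For a matrix field $O$ with columns $O_1,\dots,O_k$, let $\dv O=\sum_i\partial_iO_i$. The field $GS$ of the next lemma is a regular substitute for the orthonormal frame $G|G|^{-1}$.

\begin{lemma}
\label{frame}
Let $G$ be a matrix with $k$ columns, whose entries are polynomials of degree at most $q$ on $\R^k$, and which has rank $k$ at every point. There are a Lipschitz field $S$ of positive semidefinite $k\times k$ matrices on $\Omega$, vanishing on the boundary, and a positive function $\Xi$ such that almost everywhere
\[
\|\dv(GS)\|\le3k\quad\mbox{and}\quad S\succeq\Xi^{-1}|G|^{-1},\qquad\mbox{with}\quad\E\,\Xi(z)^{1/10}\le\Lambda^C .
\]
\end{lemma}

\noindent\emph{Proof.}
Let $s_1\ge\dots\ge s_k>0$ be the singular values of $G$ and $n_j=\lfloor\log_2s_j\rfloor$. On $\Omega$ the $n_j$ take their values in a finite set $I$.

We first show that each $n_j$ is concentrated. The elementary symmetric function $e_j$ of $s_1^2,\dots,s_k^2$ is a positive polynomial in $z$ of degree at most $2kq$. We have $e_0=1$ and
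\[
(s_1\cdots s_j)^2\le e_j\le2^k(s_1\cdots s_j)^2 .
\]
The Remez inequality of \citet{bg} states that
\[
\sup_\Omega|P|\le\big(4k\vol\Omega/\vol\Omega'\big)^\delta\,\sup_{\Omega'}|P|
\]
for a real polynomial $P$ of degree at most $\delta$ and a measurable set $\Omega'\subset\Omega$ of positive volume. Applied to sublevel sets, it gives $\Pr(e_j\le e^{-t}\sup e_j)\le4ke^{-t/(2kq)}$, and thus $\E\log(\sup e_j/e_j)\le\Lambda^C$. Since $2\log_2s_j$ differs from $\log_2(e_j/e_{j-1})$ by at most $k$, there are integers $c_j$ with $\E|n_j-c_j|\le\Lambda^C$. Define the constant weights
\[
\omega_n=\frac1{3k}\sum_{j=1}^k(1+|n-c_j|)^{-2},
\]
and let $\omega_*(z)=\min_j\omega_{n_j(z)}$. Then $\sum_n\omega_n\le1$ and
\[
\E\,\omega_*^{-1/2}\le\sqrt{3k}\,\sum_j\E(1+|n_j-c_j|)\le\Lambda^C .
\]

We next build one frame per scale. For $n\in I$, let $G_n$ be the matrix obtained by stacking $G$ above $2^n{\rm Id}$, and let $\Pi_n$ be the orthogonal projector on its range. An off-diagonal block of $\Pi_n$ is
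\[
O^n=2^nG\,(G^tG+4^n{\rm Id})^{-1},\qquad\mbox{with}\quad\|O^n\|_{\rm op}\le1/2 .
\]
The exterior product $P_n$ of the columns of $G_n$ is a polynomial of degree at most $kq$, with values in a Euclidean space, and it has no real zero. We claim that
\begin{equation}
\label{plucker}
\|\partial_iO^n\|_{\rm op}\le\|\partial_i\Pi_n\|_{\rm op}\le\|\partial_iP_n\|/\|P_n\|\le\kappa_{P_n}.
\end{equation}
Let $Y=(\partial_iG_n)G_n^+$, where $G_n^+$ is the pseudo-inverse, and $N=({\rm Id}-\Pi_n)Y$. Then $\partial_i\Pi_n=N+N^t$. This matrix has operator norm $\|N\|_{\rm op}$, because $N$ maps the range of $\Pi_n$ to its orthogonal complement and vanishes on that complement. If $v_1,\dots,v_k$ is an orthonormal basis of the range, then
\[
\partial_iP_n/\|P_n\|=\pm\sum_jv_1\wedge\dots\wedge Yv_j\wedge\dots\wedge v_k .
\]
The component of this vector orthogonal to $P_n$ has squared norm $\sum_j\|Nv_j\|^2\ge\|N\|_{\rm op}^2$. This proves (\ref{plucker}).

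Let $\chi_n=\min(1,1/\kappa_{P_n})$, and let $b$ be one minus the Minkowski gauge of $\Omega$. The function $b$ is $1$-Lipschitz and vanishes on the boundary. Set
\[
S=b\sum_{n\in I}\omega_n\,\chi_n\,2^n(G^tG+4^n{\rm Id})^{-1},\qquad\mbox{so that}\quad GS=b\sum_{n\in I}\omega_n\chi_nO^n .
\]
By Lemma~\ref{poly}(c) and (\ref{plucker}), $\|\partial_i(GS)\|_{\rm op}\le\frac12+1+1\le3$. Hence $\|\dv(GS)\|\le3k$.

It remains to bound $S$ from below. The matrices $S$ and $|G|$ commute. Keeping only the term $n=n_j$ shows that the eigenvalue of $S|G|$ associated with $s_j$ is at least $\frac25\,b\,\omega_{n_j}\chi_{n_j}$. With $Z=\sum_{n\in I}\omega_n\chi_n^{-1/2}$ we have $\chi_n\ge\omega_n^2/Z^2$. Thus $S\succeq\Xi^{-1}|G|^{-1}$ for
\[
\Xi=\frac52\,Z^2\,\big(b^{-1/2}\big)^2\,\big(\omega_*^{-1/2}\big)^6 .
\]
Lemma~\ref{poly}(a) gives $\E Z\le\Lambda^C$. Since $\Pr(b<\epsilon)=1-(1-\epsilon)^k\le k\epsilon$ for $\epsilon\le1$, we also have $\E\,b^{-1/2}\le\Lambda^C$. H\"older's inequality gives $\E\,\Xi^{1/10}\le\Lambda^C$. \hfill$\square$

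\paragraph{Transport to the noise}
Let $\gamma$ be the standard Gaussian density on $\R^{\bar d}$, and let $\mu$ be its convolution with a compactly supported probability measure. We use three published results.
\begin{itemize}
\item There is a gradient $A$ of a convex function which pushes $\mu$ forward to $\gamma$ \citep{brenier}.
\item For positive smooth densities on the whole space, $A$ is a smooth diffeomorphism \citep[Corollary 5]{cef}.
\item If $-\nabla^2\log\mu\preceq{\rm Id}$ then $A$ is $1$-Lipschitz \citep{caffarelli}. See \citet[Theorem 1]{chewi} for this formulation.
\end{itemize}
The last hypothesis holds because $-\nabla^2\log\mu$ is the identity minus a conditional covariance. The Jacobian $a=\nabla A$ is thus symmetric, with $0\prec a\preceq{\rm Id}$, and $\mu=\gamma(A)\det a$. For $x\in\R^{\bar d}$ define
\[
r(x)=\E\|A(x+g)-g\|^2,\qquad{\rm KL}(x)=\E\log\frac{\gamma(g)}{\mu(x+g)},\qquad\bar a(x)=\E\,a(x+g).
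\]

\begin{lemma}
\label{transport}
For every $x$ and every matrix $U$ with $k$ orthonormal columns,
\[
r(x)\le2\,{\rm KL}(x)+2k+2\log\det\big(U^t\bar a(x)U\big).
\]
\end{lemma}

\noindent\emph{Proof.}
All functions are evaluated at $x+g$. Both $\log\mu$ and $\|A\|^2$ grow at most quadratically, so $\log\det a$ is integrable. The equation $\mu=\gamma(A)\det a$ gives
\[
2\,{\rm KL}(x)=\E\|A\|^2-\bar d-2\,\E\log\det a .
\]
Gaussian integration by parts gives $\E\lb A,g\rb=\E\tr a$. Hence
\[
r(x)=\E\|A\|^2+\bar d-2\,\E\tr a=2\,{\rm KL}(x)+2\,\E\big(\log\det a+\bar d-\tr a\big).
\]
Let $a_\perp$ be the compression of $a$ to the orthogonal complement of the range of $U$. Fischer's inequality gives $\det a\le\det(U^taU)\det a_\perp$. Moreover $\log\det a_\perp\le\tr a_\perp-(\bar d-k)$ and $\tr a_\perp\le\tr a$. The last expectation is therefore at most $k+\E\log\det(U^taU)$. We conclude by concavity of $\log\det$. \hfill$\square$

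\paragraph{A bound independent of the noise level}
Consider finitely many smooth maps $f_m:\R^{k_m}\to\R^{\bar d}$, round bodies $\Omega_m$ and weights $\pi_m$ with $\sum\pi_m\le1$. Assume that the Jacobian of $f_m$ is a positive scalar function times a matrix $G_m$ which satisfies the hypothesis of Lemma~\ref{frame} with degree $q_m$. Form the mixture, with probabilities proportional to $\pi_m$, of the laws of $f_m(z')/\sigma$ for $z'$ uniform on the dilated body $2\Omega_m$. Let $\mu$ be its convolution with $\gamma$, and define $A$ and $r$ as above.

\begin{lemma}
\label{small}
If $\sigma$ is small enough then, for every $m$, with $z$ uniform on $\Omega_m$ and $\ell_m=\log(1/\pi_m)$,
\[
\E\exp\Big(\frac{r(f_m(z)/\sigma)-3\ell_m}{22\,k_m}\Big)\le(2k_mq_m)^C .
\]
\end{lemma}

\noindent\emph{Proof.}
We drop the index $m$. Write $x=f(z)/\sigma$ and $\nabla f=\phi\,G$ with $\phi>0$. For $z\in\Omega$, the parallelepiped
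\[
Q=z+\sigma|\nabla f(z)|^{-1}[-1/2,1/2]^k
\]
has volume $1/\det(|\nabla f(z)|/\sigma)$. By compactness, if $\sigma$ is small then for all $z\in\Omega$ we have $Q\subset2\Omega$, and $\|f(z')-f(z)\|\le\sigma\sqrt k$ for $z'\in Q$. Restricting the mixture to $Q$ and applying Jensen's inequality gives
\[
\log\mu(x+g)\ge-\ell+\log\frac{\vol Q}{\vol(2\Omega)}+\frac1{\vol Q}\int_Q\log\gamma\big(g+x-f(z')/\sigma\big)\,dz' .
\]
Since $\vol(2\Omega)\le(4k)^k$, taking the expectation in $g$ yields
\begin{equation}
\label{kl}
{\rm KL}(x)\le\ell+k\log(4k)+k/2+\log\det\big(|\nabla f|/\sigma\big).
\end{equation}

Let $v(z)=\E_gA(x+g)$. Then $\nabla v=\bar a\,\nabla f/\sigma$, and $\|v\|^2\le r(x)$ because $\E g=0$. With $S$ and $\Xi$ given by Lemma~\ref{frame}, set
\[
\tau(z)=\tr\big((GS)^t\nabla v\big)=\frac\phi\sigma\,\tr\big(S\,G^t\bar aG\big).
\]
The matrix $U=G|G|^{-1}$ has orthonormal columns. A product of two positive definite matrices has positive eigenvalues, so the inequality of arithmetic and geometric means gives
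\[
\Xi\,\tau\ge\tr\big(U^t\bar aU\,|\nabla f|/\sigma\big)\ge k\Big(\det(U^t\bar aU)\,\det\big(|\nabla f|/\sigma\big)\Big)^{1/k}.
\]
We insert this and (\ref{kl}) in Lemma~\ref{transport}. The terms $\log\det(|\nabla f|/\sigma)$ cancel, and we get
\begin{equation}
\label{pointwise}
r(x)\le2\ell+3k+2k\log\big(4\,\Xi(z)\,\tau(z)\big).
\end{equation}

Let $\bar r=\E_z\,r(x)$, which is finite since $A$ is Lipschitz and $\Omega$ is compact. The field $GS$ is Lipschitz and vanishes on the boundary of $\Omega$. Integrating by parts,
\begin{equation}
\label{parts}
\E\,\tau=-\E\lb\dv(GS),v\rb\le3k\sqrt{\bar r}.
\end{equation}
Averaging (\ref{pointwise}) and using Jensen's inequality gives $\bar r\le2\ell+Ck\log\Lambda+k\log\bar r$. Since $k\log\bar r\le\bar r/2+k\log(2k)$, it follows that
\[
\bar r\le4\ell+Ck\log\Lambda\le\Lambda^Ce^{\ell/k}.
\]
Finally (\ref{pointwise}), H\"older's inequality and (\ref{parts}) give
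\[
\E\exp\Big(\frac{r(x)-2\ell-3k}{22k}\Big)\le\E\,(4\,\Xi\,\tau)^{1/11}\le\big(\E\,\Xi^{1/10}\big)^{10/11}(4\,\E\tau)^{1/11}\le\Lambda^Ce^{\ell/(22k)},
\]
which proves the lemma. \hfill$\square$

\paragraph{Construction of the norm}
Suppose first that $X_m=F_m(\theta)$ with $\theta$ uniform on a convex body $\Omega_m$, which we may take round. We construct a norm such that, for all $m$,
\begin{equation}
\label{expo}
\E\exp\Big(\frac{\Delta_R(X_m)-4\ell_m}{60\,k_m}\Big)\le(2k_mq_m)^C .
\end{equation}
We may assume that the values of the $F_m$ span $\R^d$. Otherwise, we build the norm on their span and add a large multiple of the Euclidean norm of the orthogonal component. This increases $\Delta_R$ by at most $1$ on the span. We also add the maps $-F_m$ to the family and halve all weights, which adds $\log2$ to $\ell_m$. Both changes only modify the constant in (\ref{expo}).

For each integer $n$, keep the classes of index $m\le n$. Let $\bar d=d+1+\max_{m\le n}k_m$ and $T=n\bar d^{\,2}$. We add an amplitude variable $s$ and define
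\[
f_m(\theta,s)=e^{Ts}\big(F_m(\theta),\,\theta/T,\,1/T,\,0,\dots,0\big)\in\R^{\bar d}.
\]
The body $\Omega_m\times[-1,1]$ is round. Up to rows of zeros, the Jacobian of $f_m$ is
\[
e^{Ts}\begin{pmatrix}\nabla F_m(\theta)&TF_m(\theta)\\ {\rm Id}/T&\theta\\ 0&1\end{pmatrix}.
\]
This is a positive scalar times a polynomial matrix of degree at most $q_m$, whose rank is $k_m+1$ everywhere. We apply Lemma~\ref{small} with a small enough $\sigma\le e^{-2T}$.

Let $\bar g$ be standard Gaussian in $\R^{\bar d}$, and let $g$ denote its first $d$ coordinates. Write
\[
A_m(\theta,s,\bar g)=A\big(f_m(\theta,s)/\sigma+\bar g\big).
\]
Let $u^n_m(\theta,g)$ be the first $d$ coordinates of $A_m$, averaged over $s\in[-1,1]$ and over the remaining coordinates of $\bar g$. By Lemma~\ref{small} and Jensen's inequality, $u=u^n_m$ satisfies
\begin{equation}
\label{moment}
\E_\theta\exp\Big(\frac{\E_g\|u(\theta,g)-g\|^2-3\ell_m}{22(k_m+1)}\Big)\le(2k_mq_m)^C .
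\end{equation}
For each $m$, the sequence $u^n_m$ is thus bounded in $L^2$. By a diagonal extraction, we may assume that it converges weakly to some $u_m$ for every $m$. The left side of (\ref{moment}) is convex in $u$, and lower semicontinuous in $L^2$ by Fatou's lemma. It is therefore weakly lower semicontinuous, and $u_m$ satisfies (\ref{moment}).

We now prove that for all $m,m'$ and almost all $(\theta,g,\theta',g')$,
\begin{equation}
\label{exposed}
\lb u_m(\theta,g)-u_{m'}(\theta',g'),\,F_m(\theta)\rb\ge0 .
\end{equation}
Let $h=T^{-1/2}$ and $s\in[-1+h,1]$. We apply the monotonicity of $A$ at the amplitude parameters $s$ and $s-h$, and multiply by $\sigma e^{-Ts}$:
\[
\big\lb A_m(\theta,s,\bar g)-A_{m'}(\theta',s-h,\bar g'),\ f_m(\theta,0)-e^{-\sqrt T}f_{m'}(\theta',0)+\sigma e^{-Ts}(\bar g-\bar g')\big\rb\ge0 .
\]
In the next estimates, constants depend on the two classes but not on $n$. By Lemma~\ref{small}, $A_m-\bar g$ is bounded in $L^2(\theta,s,\bar g)$, so $A_m$ and $A_{m'}$ have $L^2$ norms $O(\sqrt{\bar d})$. Replacing the second vector of the inner product by $(F_m(\theta),0)$ thus produces an error whose $L^1$ norm is $O(\sqrt{\bar d}/T+\bar d\,e^{-T})$. We average over $s$ and over the additional noise coordinates. Restoring the two missing intervals of length $h$ produces an error $O(\sqrt{\bar d\,h})=O(n^{-1/4})$ in $L^1$, by the Cauchy--Schwarz inequality. Therefore
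\[
\lb u^n_m(\theta,g)-u^n_{m'}(\theta',g'),\,F_m(\theta)\rb\ge-\epsilon_n\quad\mbox{with}\quad\|\epsilon_n\|_{L^1}\to0 .
\]
Integrating against bounded nonnegative functions and passing to the weak limit proves (\ref{exposed}).

Let $K$ be the closed convex hull of the supports of the laws of all the $u_m$. Its support function is $R_0(x)=\sup_{u\in K}\lb u,x\rb$. For almost all $(\theta,g)$, the point $u_m(\theta,g)$ belongs to $K$. By (\ref{exposed}) and Fubini's theorem, it maximizes $\lb\,\cdot\,,F_m(\theta)\rb$ on $K$. Hence $R_0(F_m(\theta))$ is finite and
\[
u_m(\theta,g)\in\partial R_0(F_m(\theta)).
\]
A polynomial which vanishes almost everywhere on $\Omega_m$ is zero, so these vectors $F_m(\theta)$ still span $\R^d$. The family is symmetric and $R_0$ is sublinear, so $R_0$ is finite everywhere. Therefore
\[
R(x)=\frac{R_0(x)+R_0(-x)}2+\|x\|
\]
is a norm.

Let $u_+$ and $u_-$ be the limits associated with $F_m$ and $-F_m$, and let $r_\pm(\theta)=\E_g\|u_\pm(\theta,g)-g\|^2$. The vector $(u_+(\theta,g)-u_-(\theta,-g))/2$ is within distance $1$ of $\partial R(F_m(\theta))$. Thus
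\[
\Delta_R(F_m(\theta))\le\Big(\frac{\sqrt{r_+}+\sqrt{r_-}}2+1\Big)^2\le\frac43\cdot\frac{r_++r_-}2+4 .
\]
Since $\frac43\cdot22(k_m+1)\le60k_m$, (\ref{moment}) and Jensen's inequality give (\ref{expo}).

\paragraph{Log-concave densities}
Let $\theta$ have density $e^{-V}$ on $\R^k$, where $V$ is convex and lower semicontinuous, with minimum $V_0$. Let $y$ be the sum of $V(\theta)-V_0$ and of an independent exponential variable of mean $1$. The pair $(\theta,y)$ has a density proportional to $e^{-y}$ on $\{V(\theta)-V_0\le y\}$. Conditionally on $\lfloor y\rfloor=j$, this density is at most $e$ times the uniform density on the convex body
\[
\{(\theta,y):V(\theta)-V_0\le y,\ j\le y\le j+1\}\subset\R^{k+1}.
\]
By convexity, $y^{-k}\vol\{V-V_0\le y\}$ is nonincreasing. So $y$ is stochastically dominated by a Gamma variable of parameter $k+1$, and $\E y\le k+1$.

We replace class $m$ by the images under $(\theta,y)\mapsto F_m(\theta)$ of the uniform laws on these bodies, with weights $\pi_m/((j+1)(j+2))$ for $j\ge0$. We apply (\ref{expo}) to this countable family and average over $j$:
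\[
\E\exp\Big(\frac{\Delta_R(X_m)-4\ell_m}{60(k_m+1)}\Big)\le e\,(4k_mq_m)^C\,\E(y+2)\le(2k_mq_m)^{C}.
\]
Markov's inequality gives (\ref{mainbound}), and Jensen's inequality gives the bound on the mean. This proves Theorem~\ref{main}.

\subsection{Proof of Proposition \ref{finite}}
\label{prooffinite}

Fix a class, drop its index, and take $\Omega$ round. Let $t=4k^3q^5/\eta$. Choose a net of $\Omega$ of mesh $1/(2tB)$, with at most $(1+4ktB)^k$ points $\theta'$. The columns of $D$ are the vectors $F(\theta')/R(F(\theta'))$ with $F(\theta')\ne0$, collected over all classes.

Let $x=F(\theta)$, and let $u$ be the point of $\partial R(x)$ nearest to $g$. Then $R(x)=\E\lb u-g,x\rb\le\sqrt{\Delta_R(x)}\,\|x\|$. We apply Lemma~\ref{poly}(a,b) to $F$, with the norm $R+\|\cdot\|$. With probability at least $1-\eta$, some point $x'=F(\theta')$ of the net satisfies
\begin{equation}
\label{net}
R(x-x')+\|x-x'\|\le\big(R(x)+\|x\|\big)/B\le\sigma\big(\sqrt{\Delta_R(x)}+1\big).
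\end{equation}
This also holds if $F=0$.

The point $x'$ has a positive code of $\ell^1$ norm $R(x')$. Let $\hat x=D\alpha^1$, so that $\|\alpha^1\|_1\ge R(\hat x)\ge\lb u,\hat x\rb$. The optimality of $\alpha^1$ gives
\[
\tfrac12\|\beta-\hat x\|^2+\sigma\lb u,\hat x\rb+\tfrac12\|\hat x-x'\|^2\le\tfrac12\|\beta-x'\|^2+\sigma R(x').
\]
We expand $\beta=x+\sigma g$ and use $R(x')-\lb u,x'\rb\le2R(x-x')$:
\[
\|\hat x-x\|^2+\|\hat x-x'\|^2\le\|x-x'\|^2+2\sigma\lb g-u,\hat x-x'\rb+4\sigma R(x-x').
\]
Hence $\|\hat x-x\|^2\le\sigma^2\|g-u\|^2+\|x-x'\|^2+4\sigma R(x-x')$. Taking the expectation and inserting (\ref{net}) proves the proposition.

\subsection{Proof of Theorem \ref{homotopy}}
\label{proofhom}

Let $u(g)$ be the point of $\partial R(x)$ nearest to $g$. Its mean $\bar u$ belongs to $\partial R(x)$, and $\|\bar u\|=\|\E(u(g)-g)\|\le r$. Define
\[
\psi(h)=\max_{u\in\partial R(x)}\lb u-\bar u,h\rb\ge0,\qquad[h]=\max\big(\|h\|,\psi(h)/r\big),\qquad{\cal T}=\{h:[h]\le1\}.
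\]
For $h\in{\cal T}$ we have $\lb g,h\rb\le\|g-u(g)\|+\|\bar u\|+\psi(h)$. The Gaussian width $\E\sup_{h\in\cal T}\lb g,h\rb$ is thus at most $3r$.

\citet{liaw} proved that on a set of Gaussian width at most $\omega$, contained in the ball of radius $\rho$, one has
\[
\sup_h\big|\|Lh\|-\|h\|\big|\le C(\omega+t\rho)/\sqrt p
\]
with probability at least $1-2e^{-t^2}$. We apply this to $({\cal T}+{\cal T})\cup({\cal T}-{\cal T})$ with $\omega=12r$, $\rho=2$ and $t=r$. If $p\ge Cr^2$, polarization and positive homogeneity give, for all $h,h'$,
\begin{equation}
\label{rip}
|\lb h',({\rm Id}-L^tL)h\rb|\le[h][h']/16\quad\mbox{and}\quad\|Lh\|\le2[h].
\end{equation}

Let $h_n=x_n-x$. We prove by induction that $[h_n]\le2r\la_n$. Every $u\in\partial R(x)$ satisfies $\lb u,x\rb=R(x)$, so $\psi(-x)=0$ and $[h_0]=\|x\|\le2r\la_0$.

Suppose that the bound holds for $n-1$ and that $\la_n\ge8\|w\|/r$. Let $\zeta=({\rm Id}-L^tL)h_{n-1}+L^tw$. By (\ref{rip}),
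\[
\lb\zeta,h_n\rb\le\big([h_{n-1}]/16+2\|w\|\big)[h_n]\le r\la_n[h_n]/2 .
\]
The definition of $x_n$ means that $\zeta-h_n\in\la_n\partial R(x_n)$. By monotonicity, $\lb\zeta-h_n-\la_nu,h_n\rb\ge0$ for all $u\in\partial R(x)$. Therefore
\[
\|h_n\|^2+\la_n\psi(h_n)\le r\la_n[h_n]/2+r\la_n\|h_n\| .
\]
If $[h_n]=\|h_n\|$, this gives $[h_n]\le3r\la_n/2$. Otherwise $\psi(h_n)=r[h_n]$, and
\[
r\la_n[h_n]/2\le r\la_n\|h_n\|-\|h_n\|^2\le r^2\la_n^2/4 ,
\]
so $[h_n]\le r\la_n/2$. This completes the induction.

Finally, suppose that $R(x+h)\le R(x)$. Then $\psi(h)\le-\lb\bar u,h\rb\le r\|h\|$, so $[h]=\|h\|$. By (\ref{rip}), $\|Lh\|^2\ge\frac{15}{16}\|h\|^2$, and $Lh=0$ forces $h=0$.

\subsection{Proof of Corollary \ref{piecewise}}
\label{proofcor}

Fix a class. The dyadic subcubes of $[-1,1]^k$ of level $j$ have diameter $2^{1-j}\sqrt k$. By Lemma~\ref{poly}(b), a nonzero polynomial $P$ has a constant sign on the subcube of level $j$ containing $\theta$ if $\kappa_P(\theta)\le2^j/(4\sqrt k)$. By Lemma~\ref{poly}(a), this holds for all nonzero polynomials of the first round, except with probability at most $W\Lambda^C2^{-j}$. The maximal dyadic subcubes on which all signs of this round are constant thus partition the cube, up to a null set. The mean level of the subcube containing $\theta$ is at most $C\log(\Lambda W)$.

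On each subcube, the polynomials of the second round are fixed and $\theta$ is conditionally uniform. We rescale the subcube and repeat the argument. After $H$ rounds we get a countable partition into cubes on which $F_m$ is polynomial, with a mean level at most $CH\log(\Lambda W)$.

Give the weight $2^{-jk}/M$ to each cube of level $j$. Over all classes these weights sum to $1$. Within a class, the mean logarithm of the inverse weight is at most $\log M+CkH\log(\Lambda W)$. We apply Theorem~\ref{main} to all these cubes and average its bound on the mean.

\subsection{Proof of Theorem \ref{lower}}
\label{prooflower}

Split each circle into the two half circles centered at $0$ and $\pi$. On each of them $e^{it}=\pm(1+i\theta)^2/(1+\theta^2)$, where $\theta\in[-1,1]$ has a density proportional to $1/(1+\theta^2)$. This density is log-concave on $[-1,1]$. On each of the $2^k$ products of half circles, $X\prod_l(1+\theta_l^2)^{16^J}$ is a polynomial of degree at most $2k\,16^J$. This proves the first statement.

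Let $u$ be the point of $\partial R(X)$ nearest to $g$. Fix $1\le l\le k$ and $0\le j\le J$. Let $X^\pm$ be obtained from $X$ by replacing $t_l$ with $t_l\pm\pi16^{-j}$, and set
\[
z_{l,j}=\frac{64^j}4\,(X^++X^--2X),\qquad b_{l,j}=\frac{64^j}4\,\big(R(X^+)+R(X^-)-2R(X)\big).
\]
The subgradient inequality gives $\lb u,z_{l,j}\rb\le b_{l,j}$. Since $X^\pm$ have the same law as $X$, we have $\E\,b_{l,j}=0$.

Let $v_{l,n}$ be the unit vector equal to $-e^{i16^nt_l}$ in the complex coordinate $(l,n)$, and to zero elsewhere. These vectors are orthonormal, and
\[
z_{l,j}=\sum_{n=0}^J64^{j-n}\sin^2\Big(\frac\pi2\,16^{n-j}\Big)\,v_{l,n}.
\]
The coefficient is $0$ for $n>j$, equals $1$ for $n=j$, and is at most $\frac{\pi^2}4\,4^{n-j}$ for $n<j$. So $\|z_{l,j}\|\ge1$. The row and column sums of this coefficient matrix are at most $1+\pi^2/12<2$. By Schur's test,
\begin{equation}
\label{bessel}
\sum_{l,j}\lb y,z_{l,j}\rb^2\le4\|y\|^2\quad\mbox{for all }y .
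\end{equation}

Let $\xi$ be the indicator of $\lb g,z_{l,j}\rb>0$. Given $X$ it has mean $1/2$, so $\E\,\xi\lb u,z_{l,j}\rb\le\E\,b_{l,j}/2=0$. On the other hand, $\E\,\xi\lb g,z_{l,j}\rb\ge1/\sqrt{2\pi}$. By the Cauchy--Schwarz inequality, $\E\lb g-u,z_{l,j}\rb^2\ge1/\pi$. Summing over $l$ and $j$ and using (\ref{bessel}) gives
\[
\E\,\Delta_R(X)=\E\|g-u\|^2\ge\frac{k(J+1)}{4\pi}.
\]

For the last statement, let $\Phi$ act on each block through its first complex coordinate $y$, by
\[
y\mapsto\big(64^{-j}\,|y|\,e^{i16^j\arg y}\big)_{0\le j\le J}.
\]
These are the phase harmonics of \citet{mzr}. We have $\Phi(X)=X$. In polar coordinates, one sees that $y\mapsto|y|e^{in\arg y}$ is $n$-Lipschitz for each integer $n\ge1$. The squared Lipschitz constant of the block map is thus at most $\sum_j16^{-j}\le16/15$. The noise in $y$ has mean energy $2\sigma^2$, so
\[
\E\|\Phi(X+\sigma g)-X\|^2\le\frac{32}{15}\,k\sigma^2\le3k\sigma^2 .
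\]

\end{document}
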